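# Learning without Recall on Two-Dimensional Networks from Arbitrarily Weak Signals

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study Bayesian agents without recall who update synchronously and guess a binary state from one fresh binary signal and the latest guesses of their neighbors. We determine exactly when they learn on undirected Cayley networks of even degree over abelian groups of rank two. If no generator has finite order, then for every signal accuracy $p>1/2$, every agent is almost surely right from some time on, and this time has a stretched-exponential tail. Otherwise, for every $p<1$, almost surely infinitely many agents are wrong forever. The first case includes every connected, undirected, translation-invariant network of finite degree on $\mathbb Z^2$, whatever the range or shape of its neighborhoods. On the corresponding tori, all agents are right after polylogarithmically many periods with high probability. For abelian Cayley networks of even degree in any dimension we prove a weaker statement: the majority of any large fixed set of agents is right with high probability, at any given time.

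## I. INTRODUCTION & BACKGROUND

Rahimian and Jadbabaie [1] proposed the Bayesian without Recall (BWR) model, in which an agent repeats forever the inference that would be correct in the first period. With two states and two actions, the resulting rule is a weighted majority of the neighbors' last actions and a fresh private signal. They observed a basic tension in this rule. A correct consensus can persist only if signals are too weak to overturn it, and then a wrong consensus can persist as well. On a finite network, the agents therefore mis-learn with positive probability. A similar obstacle produces herds among rational agents with bounded signals [2].

This leaves open whether mis-learning is typical, or an accident of small networks. The question is delicate when signals are weak. Almost half of the agents then start out wrong, they form clusters that support each other, and nobody keeps a record of past evidence. Repeating a Bayesian step could entrench these clusters just as well as remove them.

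With binary signals, the BWR rule is majority dynamics with ties broken by a coin biased toward the truth. Its continuous-time analogue is the zero-temperature Ising model. On the nearest-neighbor lattice $\mathbb Z^d$ with fair ties, Fontes, Schonmann and Sidoravicius [3] proved convergence to the initial majority when its density is close to one. Morris [4] showed that the required density tends to $1/2$ as $d\to\infty$. The closest work to ours is by Damron, Petrov and Sivakoff [5]. They allow biased ties and any positive initial density, and prove convergence when ties are won with probability close to one. Blanquicett [6] treats certain other planar update rules at high initial density, and Gheissari and Sly [7] treat positive temperature, also at high initial density. For the synchronous four-neighbor rule with fair ties, Yang and Zhong [8] determine the order of the time needed to erase a finite set of errors.

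The convergence theorems just listed need a strong bias or a large dimension. Toom's directed three-neighbor rule does succeed at every bias [9], by an argument tied to planar percolation on the triangular lattice. On finite transitive networks, Mossel, Neeman and Tamuz [10] show that a vote of the whole population after majority dynamics is likely to be right. That conclusion allows a constant fraction of the agents to remain wrong.

### A. Motivation & Contributions

A motivating question of [1] is how much of Bayesian reasoning can be discarded without losing learning. We show that on a large class of networks, agents can discard all memory, communicate one bit per period, and receive arbitrarily weak signals, and still all reach the truth.

Our main result, Theorem 1, classifies the undirected Cayley networks of even degree over abelian groups of rank two. Each of them either learns at every accuracy $p>1/2$ or fails at every accuracy $p<1$. Learning occurs exactly when no generator has finite order. The network need not be planar or have any rotational symmetry, and its links may be arbitrarily long.

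The main difficulty, also pointed out in [5], is that actions at time $t$ may be correlated over distances of order $t$. We first prove a weak decorrelation estimate that is uniform in time and valid in every dimension. In two dimensions we then use the long lifetime of correct regions to turn it into a strong one. We do not settle individual learning in dimension three or higher.

### B. Brief Overview & Organization of Paper

Section II specifies the model. Section III states the classification, outlines its proof, and gives consequences for finite networks and other signal structures. Section IV gives the decorrelation estimate and its consequence for polls. Section V concludes. Complete proofs are in Appendices A to E.

## II. THE BWR MODEL ON CAYLEY NETWORKS

### A. Network and Signals

The agents are the elements of $\Gamma=\mathbb Z^d\times F$, where $F$ is a finite abelian group. We call the rank $d$ the *dimension*. Agent $x$ observes the agents in $x+N$. Throughout, $N\subset\Gamma\setminus\{0\}$ is a finite generating set with $N=-N$, and $|N|$ is even. Evenness is automatic if $N$ has no element of finite order, as is the case when $\Gamma=\mathbb Z^d$.

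The state $\theta\in\{-1,+1\}$ has a uniform prior. In each period $t\ge0$, agent $x$ receives a signal $s_{x,t}\in\{-1,+1\}$. Given $\theta$, the signals are independent, and each equals $\theta$ with probability $p\in(1/2,1)$. An agent is rewarded when her action matches $\theta$.

### B. Memoryless Action Updates

The Bayesian action at time zero is the agent's signal. A BWR agent therefore reads each observed action as an independent signal of accuracy $p$. In equations (6)–(7) of [1], every neighbor gets weight $w=\log(p/(1-p))$, the offsets vanish, and the private log-likelihood ratio is $ws_{x,t}$. The dynamics are
$$a_{x,0}=s_{x,0},\qquad a_{x,t}=\operatorname{sign}\Big(s_{x,t}+\sum_{v\in N}a_{x+v,t-1}\Big),\quad t\ge1. \tag{1}$$
The argument of the sign is odd, so no agent is ever indifferent. She follows a strict majority of her neighbors, and follows her signal when they are evenly split.

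By symmetry we take $\theta=+1$ in all proofs. We write $\mathbb P_q$ for the law under which the signals equal $+1$ with probability $q$, and $\mathbb P=\mathbb P_p$. Translation by $x\in\Gamma$ is denoted by $\tau_x$. Positive constants $c,C$ may depend on the network and the accuracy unless stated otherwise, and may change from line to line.

Each action is an increasing function of finitely many signals, and flipping all signals flips all actions. Hence
$$\mathbb P_q(a_{x,t}=+1)\ge 1/2\qquad\text{for all } q\ge1/2. \tag{2}$$
We also use Harris's inequality [11]: increasing events are positively correlated.

## III. LEARNING AND MIS-LEARNING IN TWO DIMENSIONS

### A. The Classification

**Theorem 1** (Learning at Every Accuracy or at None). *Let $d=2$, let $N$ be a finite symmetric generating set of even size, and let $1/2<p<1$.*

*(i) If $N$ has no element of finite order, then for every agent $x$ and all $T\ge1$,*
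$$\mathbb P(a_{x,t}\ne\theta\text{ for some }t\ge T)\le C\exp(-T^{\kappa}). \tag{3}$$
*Here $\kappa>0$ is an absolute constant, and $C$ depends on the network and on $p$. In particular, almost surely every agent is right from some time on.*

*(ii) If $N$ has an element of finite order, then almost surely infinitely many agents are wrong at all times.*

The proof gives $\kappa=1/1300$, which we have not optimized.

**Proof outline:** We follow a *droplet*, which is a polygon of correct agents whose sides are parallel to the links of the network. As in bootstrap percolation [12], [13], it grows one row at a time, and each new row needs a *seed* of correct agents supplied by its surroundings. The argument has four steps.

1. A droplet of size $k$ can be attacked only at its corners. Because ties favor the truth, it survives for a time $e^{\delta k}$, whatever happens outside it.
2. A row of length about $k$ lacks a seed with probability at most $Ck^{-c}$, at any time. This follows from Lemma 1 below.
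3. These failure probabilities need not be summable. They do show that a droplet reaches size $k$, in polynomial time, with probability at least $\exp(-Ck^{1-c})$. Thus its lifetime is far larger than the reciprocal of its probability.
4. Droplets of size about $\log k$ therefore have density $k^{-o(1)}$ and survive beyond time $k^8$. They depend only on nearby signals, so they provide independent seeds at late times. The failure probability in step 2 improves to $\exp(-k^{1/4})$, and a droplet can grow forever.

Appendices B to D carry out these steps. Part (ii) is proved in Appendix E. □

**Remark 1** (The role of fresh signals). *The stream of signals is essential, although an agent consults it only at ties. If she kept her last action at a tie instead, any $2\times2$ block of initial errors on the square lattice would last forever.*

**Remark 2** (The role of the network). *Three separate square lattices all learn. Joining corresponding agents in triangles gives a Cayley network on $\mathbb Z^2\times\mathbb Z_3$, which fails at every $p<1$. On the other hand, part (i) covers*
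$$N=\{\pm e_2\}\cup\{\pm L^je_1:0\le j\le D-2\}\subset\mathbb Z^2.$$
*For large $L$, this network agrees with the lattice $\mathbb Z^D$ on balls of any prescribed radius.*

### B. Finite Networks and Other Signal Structures

**Corollary 1** (Finite Networks). *Under the assumptions of Theorem 1(i), run (1) on the torus $(\mathbb Z/L\mathbb Z)^2\times F$, with $L$ large. For $1\le T\le cL$, all agents are right at all times $t\ge T$ with probability at least $1-CL^2\exp(-T^\kappa)$.*

Thus polylogarithmically many periods suffice with high probability. The probability of mis-learning identified in [1] is positive on these networks, but it is at most $C\exp(-cL^\kappa)$.

**Corollary 2** (Other Signals and More States). *Theorem 1(i) and Corollary 1 also hold for BWR agents with uniform priors in each of the following settings.*

*(a) The state is binary and the signal space is finite. The law of the log-likelihood ratio $\lambda$ under $\theta=-1$ is that of $-\lambda$ under $\theta=+1$. Every signal satisfies $0<|\lambda|<2\log(p/(1-p))$, where $p$ is the probability that $\lambda$ has the sign of $\theta$.*

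*(b) There are finitely many states, and agents are rewarded for naming the true one. Each signal names it with probability $p\in(1/2,1)$ and otherwise names a uniformly chosen false state.*

## IV. POLLS IN ANY DIMENSION

The next lemma requires no bound on the range of dependence. A small increase in accuracy takes the place of independence.

**Lemma 1** (Many Translates). *Let $1/2\le q<p<1$ and $0\le\beta<\alpha\le1$. There are $c,C>0$, depending only on these four numbers, with the following property. If $A$ is an increasing event depending on finitely many signals and $\mathbb P_q(A)\ge\alpha$, then for every finite nonempty $\Lambda\subset\Gamma$,*
$$\mathbb P_p\Big(\sum_{x\in\Lambda}\mathbb 1_{\tau_xA}\le\beta|\Lambda|\Big)\le C|\Lambda|^{-c}.$$

The proof, in Appendix A, uses Talagrand's influence inequality [14]. Obtaining sharp thresholds from symmetry is the idea of [15], which [10] applies to majority dynamics. Averaging over translates to reduce influences goes back to [16]. Here $\Lambda$ is arbitrary and may be much smaller than the range of dependence.

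**Theorem 2** (Wisdom of Large Polls). *Let $d$ be arbitrary, let $N$ be a finite symmetric generating set of even size, and let $1/2<p<1$. For every time $t$ and every fixed finite nonempty set $\Lambda$ of agents,*
$$\mathbb P(\text{at most half of }\Lambda\text{ is right at time }t)\le C|\Lambda|^{-c},$$
*where $c$ and $C$ depend only on $p$.*

This applies even to the networks of Theorem 1(ii), on which individual learning fails.

## V. CONCLUSIONS

On the two-dimensional Cayley networks considered here, weak signals and a complete lack of memory are no obstacle to learning. The only obstacle is a finite group in which every member has a strict majority of her neighbors inside the group. Such groups exist exactly when a generator has finite order.

Two dimensions enter the proof through a comparison of exponents. A planar droplet of size $k$ needs about $k$ seeds, so even a weak estimate makes it cheap relative to its lifetime. In dimension $d$ it needs about $k^{d-1}$ seeds, and the argument does not close. We also use that signals are the only source of randomness, so our results do not cover random update times. The problem of fair ties with a slightly biased start, recalled in [7], is likewise outside their scope.

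## APPENDIX A
## PROOFS OF LEMMA 1 AND THEOREM 2

For a function $f$ of finitely many signals, let $\nabla_if$ be the change in $f$ when signal $i$ goes from $-1$ to $+1$. For $\xi\in[1/2,p]$, the Margulis–Russo formula and Talagrand's inequality [14, Theorem 1.5] give
$$\frac{d}{d\xi}\mathbb E_\xi f=\sum_i\mathbb E_\xi\nabla_if,\qquad \operatorname{Var}_\xi f\le C\sum_i\frac{\|\nabla_if\|_2^2}{1+\log(\|\nabla_if\|_2/\|\nabla_if\|_1)}. \tag{4}$$
The norms are taken under $\mathbb P_\xi$, and $C$ depends only on $p$.

*Proof of Lemma 1.* Put $n=|\Lambda|$, which we may assume is large, and $X=n^{-1}\sum_{x\in\Lambda}\mathbb 1_{\tau_xA}$. The centered signals are orthogonal, so Bessel's inequality gives
$$\sum_i(\mathbb E_\xi\nabla_i\mathbb 1_A)^2\le\frac{1}{4\xi(1-\xi)}.$$
Distinct translates of a signal index are distinct. By translation invariance and Cauchy–Schwarz, $\mathbb E_\xi\nabla_iX\le Cn^{-1/2}$ for every $i$.

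Let $\beta'=(\alpha+\beta)/2$, and divide $[\beta,\beta']$ into $\lceil n^{1/4}\rceil$ equal intervals. The interior $I$ of one of them satisfies
$$\int_q^p\mathbb P_\xi(X\in I)\,d\xi\le n^{-1/4}.$$
Let $\varphi$ be the continuous function that is zero to the left of $I$, one to its right, and linear on $I$. Set $f=\varphi(X)$. Then $0\le\nabla_if\le1$ and $u_i:=\|\nabla_if\|_1\le Cn^{-1/4}$.

We have $u_i^2\le\|\nabla_if\|_2^2\le u_i$, and the function $z\mapsto z/(1+\frac12\log(z/u_i^2))$ is increasing for $z\ge u_i^2$. Hence the $i$th term of the second sum in (4) is at most
$$\frac{u_i}{1+\frac12\log(1/u_i)}\le \frac{Cu_i}{\log n}.$$
Writing $\mu(\xi)=\mathbb E_\xi f$, we obtain
$$\mu'(\xi)\ge c\log n\cdot\operatorname{Var}_\xi f\ge c\log n\,\big[\mu(1-\mu)-\mathbb P_\xi(X\in I)\big].$$
For $\xi\ge q$ we have $\mu(\xi)\ge\mathbb P_q(X\ge\beta')\ge\alpha-\beta'$. Integrating the resulting linear inequality for $1-\mu$ gives
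$$1-\mu(p)\le n^{-c(\alpha-\beta')(p-q)}+c\,n^{-1/4}\log n.$$
Since $f=0$ when $X\le\beta$, the lemma follows. □

*Proof of Theorem 2.* Let $A=\{a_{0,t}=+1\}$ and $\mu(\xi)=\mathbb P_\xi(A)$. The Poincaré inequality for product measures and the first formula in (4) give $\xi(1-\xi)\mu'\ge\mu(1-\mu)$. As $\mu(1/2)=1/2$, it follows that $\mu(q)\ge q$ for $q\ge1/2$. Apply Lemma 1 with $q=\alpha=(p+1/2)/2$ and $\beta=1/2$. □

## APPENDIX B
## A MARKOV CHAIN AT A CORNER

In Appendices B to D, $d=2$ and $N$ has no element of finite order.

**Sites.** We use the standard device of recording two consecutive periods. Let $G=\Gamma\times\mathbb Z_2$ and $M=\{(v,1):v\in N\}$. The elements of $G$ are called *sites*, and the last coordinate of a site is its *parity*. For $t\ge1$, let $\sigma_t\subset G$ consist of the sites $(x,u\bmod 2)$ with $u\in\{t-1,t\}$ and $a_{x,u}=+1$.

In period $t$, each site $y=(x,t\bmod2)$ is updated. It belongs to the new set if more than half of $y+M$ belongs to the old set, or if exactly half does and $s_{x,t}=+1$. Sites updated in the same period are never neighbors.

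The *position* of $y\in G$ is its projection $\bar y\in\mathbb Z^2$. Distances and inner products of sites refer to their positions. We identify a subset of the plane with the set of all sites above it.

For $B\subset G$ and a symmetric set $M'\subset M$, the *$(B,M')$-process* is a random subset of $B$. It uses the same schedule and signals, but takes majorities over $y+M'$. Sites outside $B$ count as wrong. The process is increasing in $B$, in its initial set and in the signals. It uses only the signals of agents over $B$. A $(B,M)$-process started inside $\sigma$ remains inside $\sigma$.

**Corners.** List in cyclic order the primitive integer vectors $u_i$ that are orthogonal to some $\bar v$, $v\in M$. There are at least four, because $N$ generates $\Gamma$. A *row* is a set $\{y:u_i\cdot y=h\}$ with $h\in\mathbb Z$. Its internal links are $M_i=\{v\in M:u_i\cdot v=0\}$. We consider two kinds of corner $K$.

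- A *planar corner* is $K=\{y:u_i\cdot y\le h,\ u_{i+1}\cdot y\le h'\}$. Put $M'=M$ and $M^+=\{v\in M:u_i\cdot v\le0,\ u_{i+1}\cdot v\le0\}$. Its depth function is $\psi(y)=(h-u_i\cdot y)+(h'-u_{i+1}\cdot y)$.
- A *linear corner* is a half-row. Put $M'=M_i$, and let $M^+$ consist of the elements of $M_i$ that point into the half-row. Its depth function $\psi$ is the distance from the endpoint.

In both cases $K+M^+\subset K$, and $M'$ is the disjoint union of $M^+$ and $-M^+$. For the planar case, note that $u_i\cdot v$ and $u_{i+1}\cdot v$ cannot have strictly opposite signs. Otherwise a normal to $\bar v$ would lie strictly between $u_i$ and $u_{i+1}$. They cannot both vanish either, since $\bar v\ne0$.

A *notch* is a finite set $U\subset K$ such that
$$y\in U,\quad v\in M^+,\quad y-v\in K\quad\Longrightarrow\quad y-v\in U.$$
Notches have the following properties, uniformly over corners.

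- **(N1)** $\sum_Uz^{|U|}\le C(z)<\infty$ for every $0<z<1$.
- **(N2)** A notch $U$ lies within distance $C|U|$ of the apex.
- **(N3)** For $n\ge1$, the set $\{y\in K:\psi(y)\le n\}$ is a notch with at most $Cn^2$ sites. Also, $\psi$ is comparable to the distance from the apex.

Property (N3) holds because $\psi$ increases along $M^+$. For (N1) and (N2) in a planar corner, choose $e,e'\in M^+$ parallel to its two sides. They generate a subgroup of finite index in $G$. Each coset meets $K$ in a quadrant $\{y_0+je+j'e':j,j'\ge0\}$, where $y_0$ is at bounded distance from the apex. A notch meets each quadrant in a Young diagram. This gives (N2), and it bounds the sum in (N1) by a fixed power of $\prod_{n\ge1}(1-z^n)^{-1}$. In a linear corner, rays and initial segments replace quadrants and Young diagrams.

Put $\rho=(1-p)/p<1$.

**Lemma 2** (Stability and Relaxation of a Corner). *Start the $(K,M')$-process from $K\setminus U_0$ in any period, where $U_0$ is a notch. After $t$ periods it equals $K\setminus U_t$ for a notch $U_t$, and:*

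*(a) $\mathbb P(|U_t|\ge n)\le C\rho^{\,n/2-|U_0|}$ for all $t$ and $n$;*

*(b) $\mathbb P(|U_t|\ge l)\le C\rho^{\,l/2}+Ct\rho^{\,n/4}$ for all $l$, whenever $n\ge\max(1,4|U_0|)$ and $t\ge Cn^5$.*

Much sharper relaxation estimates for related biased surfaces appear in [17]. We give a short proof of the form we need, using the canonical path method [18].

*Proof.* Suppose the current set is $K\setminus U$. If $y\in K\setminus U$, all of $y+M^+$ is correct. Thus $y$ can change only at a tie, and a tie occurs exactly when $U\cup\{y\}$ is a notch. If $y\in U$, all of $y-M^+$ is wrong. Again $y$ can change only at a tie, and a tie occurs exactly when $U\setminus\{y\}$ is a notch. Only finitely many sites are tied.

Each single-site update is therefore a heat-bath update for the probability measure $\pi(U)\propto\rho^{|U|}$ on notches, which exists by (N1). Updates of the same parity commute, and every period preserves $\pi$. Consequently
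$$\mathbb P(|U_t|\ge n)\le\frac{\pi(|U|\ge n)}{\pi(U_0)}\le\rho^{\,n/2-|U_0|}\sum_U\rho^{|U|/2},$$
which proves (a).

For (b), let $W=\{\psi\le Cn\}$ be a notch containing all notches with at most $n$ sites. Then $|W|\le Cn^2$. Consider the chain that updates only sites of $W$. It preserves $\pi_W=\pi(\cdot\mid U\subset W)$. By (a), it agrees with the original chain up to time $t$, except with probability $Ct\rho^{n/4}$.

Let $P_y$ be the orthogonal projection in $L^2(\pi_W)$ given by updating $y$. We claim that
$$\operatorname{Var}_{\pi_W}g\le C|W|\sum_{y\in W}\|g-P_yg\|^2. \tag{5}$$
Order a planar corner first by $h-u_i\cdot y$, then by $h'-u_{i+1}\cdot y$, and break the remaining ties arbitrarily. Order a linear corner by $\psi$, again breaking ties arbitrarily. Adding an element of $M^+$ moves a site strictly later in this order. Hence removing the last site of a nonempty notch $V$ leaves a notch $V^-$. Repeated removal joins each $U\subset W$ to $\emptyset$ by a path of length at most $|W|$.

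Suppose the path from $U$ passes through $V$, whose last site is $y$. Then $U\setminus V$ consists of sites later than $y$. In the row of $y$, these form initial segments of boundedly many rays. In the planar case, the sites in later rows form a notch of the corner with $h$ lowered past that row. By (N1), the total $\pi_W$-mass of all such $U$ is at most $C\pi_W(V)$. Cauchy–Schwarz now gives
$$\operatorname{Var}_{\pi_W}g\le\sum_U\pi_W(U)\big(g(U)-g(\emptyset)\big)^2\le C|W|\sum_{V\ne\emptyset}\pi_W(V)\big(g(V)-g(V^-)\big)^2.$$
The pair $V,V^-$ contributes $p\,\pi_W(V)(g(V)-g(V^-))^2$ to $\|g-P_yg\|^2$. This proves (5).

Let $Q_0,Q_1$ be the products of the $P_y$ over the two parities. They are orthogonal projections. Suppose $g$ has mean zero and $Q_0g=g$. The terms of parity zero in (5) vanish, and each other term is at most $\|g-Q_1g\|^2$. Therefore
$$\|Q_1g\|^2=\|g\|^2-\|g-Q_1g\|^2\le(1-c|W|^{-2})\|g\|^2.$$
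The same holds with the parities exchanged. After $t$ periods, the total variation distance of the restricted chain from $\pi_W$ is thus at most
$$\pi_W(U_0)^{-1/2}(1-cn^{-4})^{(t-1)/2}.$$
Since $\pi_W(U_0)\ge c\rho^{n/4}$, this is at most $C\rho^{n/4}$ when $t\ge Cn^5$. Finally, $\pi_W(|U|\ge l)\le C\rho^{l/2}$ by (N1). □

## APPENDIX C
## DROPLETS AND ROWS

The polygon $Z=\sum_{v\in M}[0,\bar v]$, a Minkowski sum of segments, contains the origin in its interior. Its outward normals are exactly the $u_i$. Thus
$$Z=\{z:u_i\cdot z\le h_i^*\text{ for all }i\}$$
for positive integers $h_i^*$. Let $b=\sum_ih_i^*$. Starting from $h=0$, raise one coordinate of $h$ by one at each step. Use a periodic order that adds $h^*$ every $b$ steps. After $k$ steps, let
$$D_k=\{z:u_i\cdot z\le h_i\text{ for all }i\}.$$
These are the *droplets*. We have $k^{-1}D_k\to b^{-1}Z$. For large $k$, all sides of $D_k$ have length between $ck$ and $Ck$, and nonadjacent sides are at distance at least $ck$. The sites of $D_{k+1}\setminus D_k$ lie in one row, and the vertices move by a bounded distance at each step.

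A *segment of length $k$* consists of the sites over $k$ consecutive lattice points of a row. Its endpoints are called its vertices. For a droplet or segment $B$, let $B^{(r)}$ be $B$ with all sites within distance $r$ of a vertex removed. We use $M'=M$ for droplets and $M'=M_i$ for segments.

Each vertex $j$ of $B$ defines a corner $K_j\supset B$. Fix $\varepsilon>0$ so small that the following hold for all large $k$.

- **(G1)** $D_k^{(\varepsilon k)}$ contains all sites within distance $\varepsilon k$ of the origin.
- **(G2)** Let $B$ be $D_k$ or a segment of length $k$, and let $y\in B$. There is a vertex $j$ such that $B$ and $K_j$ agree on $\{y\}\cup(y+M')$, and this set is farther than $\varepsilon k$ from all other vertices.

For (G2), if the set comes within $\varepsilon k$ of a vertex, choose that vertex. Otherwise it crosses at most one side, and we choose a vertex of that side, or any vertex if it crosses none.

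**Lemma 3** (Lifetime and Repair). *There is $\delta>0$ such that the following holds for all large $k$. Let $B$ be $D_k$ or a segment of length $k$. Start the $(B,M')$-process from $B^{(k^{1/4})}$ at any time $t_0$. With probability at least $1-\exp(-k^{1/9})$, it contains*

*(a) $B^{(\varepsilon k)}$ throughout $[t_0,t_0+e^{\delta k}]$, and*

*(b) $B^{(k^{1/8})}$ throughout $[t_0+k^4,t_0+k^6]$.*

*Proof.* At each vertex $j$, run the corner process with the same signals, starting from the notch $\{\psi\le Ck^{1/4}\}$. For suitable $C$ this notch contains the removed sites, and it has at most $Ck^{1/2}$ sites. Denote the evolving notches by $U_t^j$.

As long as every notch stays within distance $\varepsilon k$ of its vertex, the $(B,M')$-process contains $B\setminus\bigcup_jU_t^j$. Indeed, by (G2), this set agrees near any given $y\in B$ with one of the sets $K_j\setminus U_t^j$. The containment then passes to the next period by monotonicity.

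By (N2) and Lemma 2(a), the probability that a notch leaves its $\varepsilon k$-neighborhood within $e^{\delta k}$ periods is at most
$$Ce^{\delta k}\rho^{\,ck-Ck^{1/2}}.$$
For small $\delta$, this is exponentially small in $k$.

For (b), use Lemma 2(b) with $n=\lceil k^{2/3}\rceil$ and $l=ck^{1/8}$. For large $k$ we have $Cn^5\le k^4$. By (N2) and a union bound over times, the additional failure probability is at most $Ck^{12}\rho^{ck^{1/8}}$. □

**Lemma 4** (A Seed Fills Its Row). *Let $S\subset I$ be segments of lengths $\ell\le L$, with $\ell$ sufficiently large. Start the $(I,M_i)$-process at time $t_0$ from a set containing $S^{(\ell^{1/4})}$. With probability at least $1-\exp(-\ell^{1/10})$, it contains $I^{(L^{1/8})}$ at time $t_0+L^5$.*

*Proof.* Choose nested segments $S=S_\ell\subset\dots\subset S_L=I$, where $S_j$ has length $j$. For large $j$,
$$S_j^{(j^{1/8})}\supset S_{j+1}^{((j+1)^{1/4})}.$$
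Apply Lemma 3(b) successively to these segments, allowing $j^4$ periods for $S_j$. Since $\sum_{j=\ell}^Lj^4\le L^5$, the time $t_0+L^5$ lies in the last interval provided by that lemma. The total failure probability is at most $\sum_{j\ge\ell}\exp(-j^{1/9})$. □

## APPENDIX D
## PROOF OF THEOREM 1(i): LEARNING AT EVERY ACCURACY

Throughout, $k$ is sufficiently large. Put $T_k=\sum_{j<k}j^6\le k^7$, and define
$$H_k=\big\{\sigma_{T_k}\supset D_k^{(k^{1/4})}\big\},\qquad C_k=\big\{\sigma_t\supset D_k^{(\varepsilon k)}\text{ for }T_k\le t\le T_{k+1}\big\}.$$
The event $H_k$ is increasing. It depends only on signals received by time $T_k$, by agents within distance $Ck^7$ of the origin.

Let $G_k$ be the event in Lemma 3 for $B=D_k$ and $t_0=T_k$. It is increasing, is independent of $H_k$, and depends only on signals of agents over $D_k$. Moreover, $H_k\cap G_k\subset C_k$.

### A. Adding One Row

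Let $u_i$ be the normal of the row added to $D_k$. Let $I$ be the segment consisting of the sites of $D_{k+1}\setminus D_k$ that are farther than $k^{1/5}$ from the vertices of $D_{k+1}$. Its length $L$ is between $ck$ and $Ck$. For large $k$,
$$y+v\in D_k^{(k^{1/8})}\quad\text{whenever }y\in I,\ v\in M,\ u_i\cdot v<0, \tag{6}$$
and
$$D_{k+1}^{((k+1)^{1/4})}\subset D_k^{(k^{1/8})}\cup I^{(L^{1/8})}. \tag{7}$$

Put $r=\lfloor\sqrt k\rfloor$ and $t_k=T_{k+1}-L^5-r^5$. Then $t_k\ge T_k+k^4$. Call a segment $J\subset I$ of length $r$ *seeded* if the $(J,M_i)$-process, started at time $t_k$ from $\sigma_{t_k}\cap J$, contains $J^{(r^{1/8})}$ at time $t_k+r^5$. Let $S_k$ be the event that some such segment is seeded. This event is increasing.

**Lemma 5** (One Growth Step). *For all large $k$,*
$$\mathbb P\big(H_k\setminus(H_{k+1}\cap C_k)\big)\le\big[\mathbb P(S_k^c)+\exp(-k^{1/21})\big]\,\mathbb P(H_k). \tag{8}$$

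*Proof.* By Harris's inequality, $\mathbb P(H_k\cap S_k^c)\le\mathbb P(H_k)\mathbb P(S_k^c)$. By Lemma 3, $\mathbb P(H_k\cap G_k^c)\le\exp(-k^{1/9})\mathbb P(H_k)$.

On $S_k$, let $J$ be the first seeded segment in a fixed order. The events $H_k$ and $S_k$, and the choice of $J$, are determined by the signals up to time $t_k+r^5$. At that time, start the $(I,M_i)$-process from $J^{(r^{1/8})}$. By Lemma 4, conditionally on the past, it contains $I^{(L^{1/8})}$ at time $T_{k+1}$, except with probability $\exp(-r^{1/10})$.

It remains to compare these auxiliary processes with $\sigma$. On $H_k\cap G_k$, the set $D_k^{(k^{1/8})}$ is correct throughout $[t_k,T_{k+1}]$. By (6), every site of $I$ then has at least half of its neighbors outside the row correct. Those neighbors contribute a nonnegative amount to its majority. During this interval, $\sigma$ therefore contains any $M_i$-process on a subsegment of $I$ that is started inside $\sigma$.

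Apply this first to the process on $J$ and then to the process on $I$. Outside the exceptional events, (7) gives $H_{k+1}$, and $C_k$ holds as well. Adding the error probabilities proves (8). □

### B. A Weak Estimate for Seeds

**Lemma 6** (Droplets Are Not Too Rare). *There is $\gamma\in(0,1)$ such that $\mathbb P(H_k)\ge\exp(-Ck^{1-\gamma})$ for all large $k$.*

*Proof.* Let $q=(p+1/2)/2$. Choose a constant $\ell_0$ so large that Lemma 4, at accuracy $q$ and with $\ell=\ell_0$, has success probability at least $1/2$.

Fix a segment $J\subset I$ of length $r$, and a subsegment of length $\ell_0$. The subsegment has $2|F|\ell_0$ sites. By (2) and Harris's inequality, all of them belong to $\sigma_{t_k}$ with $\mathbb P_q$-probability at least $2^{-2|F|\ell_0}$. Later signals are independent of this event, so
$$\mathbb P_q(J\text{ is seeded})\ge\alpha:=2^{-2|F|\ell_0-1}.$$
There are at least $ck$ translates of $J$ in $I$. Lemma 1 with $\beta=0$ gives $\mathbb P(S_k^c)\le Ck^{-\gamma}$ for some $\gamma\in(0,1)$.

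By (8), $\mathbb P(H_{k+1})\ge(1-Ck^{-\gamma})\mathbb P(H_k)$ for all $k$ beyond a constant $k_1$. Also $\mathbb P(H_{k_1})>0$, because $H_{k_1}$ occurs if finitely many specified signals are correct. Multiplying these inequalities proves the lemma. □

### C. A Strong Estimate for Seeds

**Lemma 7** (Old Droplets Seed New Rows). *For all large $k$, $\mathbb P(S_k^c)\le\exp(-k^{1/4})$.*

*Proof.* Let $j=\lceil8\delta^{-1}\log k\rceil$. Then
$$T_j\le t_k\le k^8\le e^{\delta j}.$$
For $z\in\mathbb Z^2$, put $E_z=\tau_z(H_j\cap G_j)$. On this event, Lemma 3(a) and (G1) show that all sites within distance $\varepsilon j$ of $z$ are correct at time $t_k$. The event $E_z$ is increasing and depends only on signals of agents within distance $Cj^7$ of $z$. By Lemma 6,
$$\mathbb P(E_z)\ge\tfrac12\exp(-Cj^{1-\gamma})=k^{-o(1)}.$$

Now let $z$ be a central lattice point of a segment $J\subset I$ of length $r$. Take a subsegment containing $z$, of sufficiently large constant length. Let $E'_z$ be the event that the $(J,M_i)$-process, started from this subsegment at time $t_k$, contains $J^{(r^{1/8})}$ at time $t_k+r^5$. By Lemma 4, $\mathbb P(E'_z)\ge1/2$.

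On $E_z\cap E'_z$, the segment $J$ is seeded. By Harris's inequality, this intersection has probability at least $k^{-o(1)}$. Since $j^7=o(r)$, it depends only on signals of agents within distance $Cr$ of $z$.

We can place at least $c\sqrt k$ such segments in $I$ so that these sets of agents are disjoint. The corresponding events are independent. Hence
$$\mathbb P(S_k^c)\le\big(1-k^{-o(1)}\big)^{c\sqrt k}\le\exp(-k^{1/4}).\qquad\square$$

### D. Completion of the Proof

Lemmas 5 and 7 give, for all large $k$,
$$\mathbb P\big(H_k\setminus(H_{k+1}\cap C_k)\big)\le\exp(-k^{1/22})\,\mathbb P(H_k).$$
These errors are summable. Thus $\mathbb P(H_n)\ge c_0>0$ for all large $n$. Considering the first step that fails also gives
$$\mathbb P\Big(H_n\setminus\bigcap_{k\ge n}C_k\Big)\le\sum_{k\ge n}\exp(-k^{1/22}). \tag{9}$$

Choose $n$ points $z\in\mathbb Z^2$ within distance $Cn^8$ of the origin, spaced so that the events $\tau_zH_n$ are independent. At least one of these events occurs, except with probability $(1-c_0)^n$. Apply (9) to each of the $n$ translates. Except with probability $C\exp(-n^{1/23})$, there is then a chosen $z$ for which $\tau_zC_k$ holds for every $k\ge n$.

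By (G1), the set $z+D_k^{(\varepsilon k)}$ contains all sites over the origin once $k\ge Cn^8$. The intervals $[T_k,T_{k+1}]$ cover all later times, and $T_k\le k^7$. Consequently
$$\mathbb P\big(a_{0,t}=-1\text{ for some }t\ge Cn^{56}\big)\le C\exp(-n^{1/23}).$$
Since $56\cdot23<1300$, translation invariance gives (3) with $\kappa=1/1300$. There are countably many agents, so almost surely all of them learn. □

## APPENDIX E
## PROOFS OF THEOREM 1(ii) AND THE COROLLARIES

*Proof of Theorem 1(ii).* The elements of infinite order in $N$ come in pairs $\pm v$. Since $|N|$ is even, $N$ has at least two elements of finite order. The positions of the elements of infinite order still span the plane. Use these elements to construct a droplet $D_k$ as in Appendix C, with $k$ large. Let $A$ be the finite set of agents whose positions lie in $D_k$.

By (G2) and the inclusion $K+M^+\subset K$, each $x\in A$ has at least half of her infinite-order neighbors in $A$. All her finite-order neighbors share her position, so they are also in $A$. If everyone in $A$ is wrong, the sum of her neighbors' actions is at most $-2$, and she is wrong in the next period whatever her signal.

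Thus $A$ is wrong forever if all its initial signals are wrong. This has probability $(1-p)^{|A|}>0$. These initial events are independent for disjoint translates of $A$, so almost surely infinitely many occur. □

*Proof of Corollary 1.* The action $a_{x,T}$ depends only on agents within distance $CT$ of $x$. For $T\le cL$ it therefore has the same law on the torus as on $\Gamma$. By (3) and a union bound, all agents are right at time $T$, except with probability $CL^2\exp(-T^\kappa)$. A correct consensus is absorbing, since $|N|\ge2$. □

*Proof of Corollary 2.* In (a), the time-zero action is $\operatorname{sign}\lambda$, which has accuracy $p$ under either state. The BWR rule is $\operatorname{sign}(\lambda+w\sum_{v\in N}a_{x+v,t-1})$ with $w=\log(p/(1-p))$. The sum is even and $|\lambda|<2w$. The rule therefore coincides with (1) for the signals $\operatorname{sign}\lambda$.

In (b), the time-zero action is again the signal. Each of the $|N|+1$ observations multiplies the posterior weight of the state it names by the same factor, which exceeds one. The BWR agent thus chooses a plurality. In particular, she is right whenever a strict majority of these observations is right. Run (1) with signal $+1$ exactly when the original signal is correct. By induction on $t$, every agent who is right in this binary process is right in the original one. □

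## REFERENCES

[1] M. A. Rahimian and A. Jadbabaie, "Bayesian learning without recall," arXiv:1601.06103, 2016.

[2] L. Smith and P. Sørensen, "Pathological outcomes of observational learning," *Econometrica*, vol. 68, 2000.

[3] L. R. Fontes, R. H. Schonmann, and V. Sidoravicius, "Stretched exponential fixation in stochastic Ising models at zero temperature," *Comm. Math. Phys.*, vol. 228, 2002.

[4] R. Morris, "Zero-temperature Glauber dynamics on $\mathbb Z^d$," *Probab. Theory Related Fields*, vol. 149, 2011.

[5] M. Damron, L. Petrov, and D. Sivakoff, "Coarsening model on $\mathbb Z^d$ with biased zero-energy flips and an exponential large deviation bound for ASEP," *Comm. Math. Phys.*, vol. 362, 2018.

[6] D. Blanquicett, "Fixation for two-dimensional $\mathcal U$-Ising and $\mathcal U$-voter dynamics," *J. Stat. Phys.*, vol. 182, 2021.

[7] R. Gheissari and A. Sly, "Rapid phase ordering of Ising dynamics on $\mathbb Z^2$," arXiv:2605.08052, 2026.

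[8] Z. Yang and S. Zhong, "Extinction times for synchronous majority dynamics on the square lattice," arXiv:2611.35757, 2026.

[9] A. Bušić, N. Fatès, J. Mairesse, and I. Marcovici, "Density classification on infinite lattices and trees," *Electron. J. Probab.*, vol. 18, 2013.

[10] E. Mossel, J. Neeman, and O. Tamuz, "Majority dynamics and aggregation of information in social networks," *Auton. Agents Multi-Agent Syst.*, vol. 28, 2014.

[11] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philos. Soc.*, vol. 56, 1960.

[12] M. Aizenman and J. L. Lebowitz, "Metastability effects in bootstrap percolation," *J. Phys. A*, vol. 21, 1988.

[13] B. Bollobás, P. Smith, and A. Uzzell, "Monotone cellular automata in a random environment," *Combin. Probab. Comput.*, vol. 24, 2015.

[14] M. Talagrand, "On Russo's approximate zero-one law," *Ann. Probab.*, vol. 22, 1994.

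[15] E. Friedgut and G. Kalai, "Every monotone graph property has a sharp threshold," *Proc. Amer. Math. Soc.*, vol. 124, 1996.

[16] I. Benjamini, G. Kalai, and O. Schramm, "First passage percolation has sublinear distance variance," *Ann. Probab.*, vol. 31, 2003.

[17] P. Caputo, F. Martinelli, and F. L. Toninelli, "Convergence to equilibrium of biased plane partitions," *Random Structures Algorithms*, vol. 39, 2011.

[18] A. Sinclair, "Improved bounds for mixing rates of Markov chains and multicommodity flow," *Combin. Probab. Comput.*, vol. 1, 1992.
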